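# On the Erasure of Clustered Models by Delayed Clients in Decentralized Federated Learning: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Weight Clustering Pruning (WCP), each client fits $k$ centroids to a layer, one of them fixed at zero, and sends the clustered layer to its peers. Earlier work asks how fast a delayed client can learn from such a network. We ask what the delayed client does to the network. We study the averaging step with exact clustering, when the existing clients share a layer of $N$ weights in $k$ large, well-separated clusters.

On a fixed topology, delayed clients that dispute only $k-1$ cluster indices can erase the whole layer. It suffices that every client, old or new, puts more than half of its mixing weight on its own side. The centroids then follow an explicit heat equation, and without training every weight of every client ends at size $O(N^{-c})$. In contrast, $b$ delayed clients out of $n$, holding arbitrary bounded models, cause an average error of only $O(b/n)$ in two settings: when the mixing matrix has second singular value below $1/2$, and when each client draws at least three random peers per round. The guarantee fails at singular value $1/2$, and it fails with two peers.

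## 1 Introduction

Decentralized Federated Learning (DFL) replaces the central server by exchanges between neighbors. Messages must then be small, and clients may arrive after training has begun. Bai, Dong and Qin (2025) address both issues with DFedCAD. Every client compresses each layer by WCP and moves toward the average of the compressed layers it receives. Their experiments measure how well a delayed client catches up.

The delayed client also transmits. Without compression its influence is easy to bound: coordinates are averaged separately, so a weight on which everyone agrees never moves. The same holds for a fixed codebook that contains the agreed value. WCP refits its centroids in every round, and a centroid is shared by all the weights of its cluster. A disagreement about one weight can therefore reach the others. This raises the question:

<p align="center"><i>How much of the model that a network already holds can delayed clients destroy, when all of them follow the protocol?</i></p>

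The answer depends on whether disputes about cluster indices get settled. A dispute that persists pulls two centroids together a little in every round. If every pair of adjacent centroids is linked by such a dispute, all centroids drain into the one fixed at zero.

Our contributions concern the averaging rule (1) below, started from a shared layer with large, separated clusters.

- **Erasure.** When a fixed topology has a cohesive cut, we determine the centroid trajectories under sparse disputes between adjacent indices, and show that the layer is erased (Theorem 1). Gradient steps of small size $\eta$ toward the correct layer do not prevent this if a fraction of order $\eta^{4/5}$ of the indices is disputed (Corollary 2).
- **Protection.** Under small-set expansion, or with three random peers per round, $b$ arbitrary bounded delayed models cause average error $O(b/n)$, uniformly in time and in $N$ (Theorem 2). This is the order for uncompressed averaging.
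- **Sharpness.** The spectral threshold for this guarantee is exactly $1/2$ (Corollary 1), and three peers cannot be replaced by two (Proposition 1).

## 2 Related Work

### 2.1 Compressed Communication in Decentralized Learning

Clustering and pruning were combined for model compression by Han, Mao and Dally (2016). It is known that directly quantizing the exchanged models can prevent convergence (Tang et al. 2018; Lu and De Sa 2020). Algorithms with guarantees therefore usually compress differences (Koloskova, Stich and Jaggi 2019), including the Lloyd–Max scheme of Chen et al. (2023).

Those failure results concern the error introduced by quantizing. In ours, every initial model is represented without error, the models agree on all but $k-1$ weights, and essentially the entire layer is lost. We know of no earlier result of this kind for refitted codebooks.

### 2.2 Quantized Consensus and Majority Dynamics

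Carli et al. (2010) study gossip with a fixed uniform quantizer, including drift of the consensus value. Ceragioli and Frasca (2016) analyze a continuous-time, fixed-quantizer version of our update and exhibit equilibria without consensus. Their work is the closest to ours. We show that refitting the centroids turns persistent disagreement into a steady loss of the model.

Cohesive sets are the classical obstacle to contagion (Morris 2000). Expansion is known to force unanimity in majority dynamics from a sufficiently biased start (Mossel, Neeman and Tamuz 2012; Zehmakan 2020). For two fixed labels, the constant $1/2$ arises from the usual expander-mixing argument, and we borrow that idea. Theorem 2 must also control the codebooks, which differ between clients and change over time. Proposition 1 uses the two-parent ancestry process of Chang (1999).

## 3 Problem Formulation

A layer is a vector $x\in\mathbb R^N$. We write $\|x\|^2=\frac1N\sum_a x_a^2$ and $\|x\|_\infty=\max_a|x_a|$. Fix $k\ge2$, and let $\mathcal K$ be the set of layers with at most $k-1$ distinct nonzero entries. The WCP message $Q(x)$ is a nearest point of $\mathcal K$ to $x$, with ties broken arbitrarily. Its *codebook* consists of its entries together with $0$. The *index* of a weight is the rank of its entry in the codebook.

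There are $n$ clients. A set $B$ of $b$ delayed clients joins at round $0$, when all the others hold the same layer $v$. Each round performs

$$
x_i^{t+1}=(1-\eta)\Big[(1-\gamma)x_i^t+\gamma\sum_{l}W^t_{il}\,Q(x_l^t)\Big]+\eta v. \tag{1}
$$

Here $W^t$ is row-stochastic, $\gamma\in(0,1]$ and $\eta\in[0,1]$. The bracket is the pull toward the neighbors' compressed models used in DFedCAD. The rest is a gradient step on $F(x)=\frac12\|x-v\|^2$. Thus all clients have the same loss, and its minimizer can be transmitted exactly. Setting $\eta=0$ isolates communication.

Rule (1) idealizes DFedCAD. It uses exact rather than iterative clustering, and it omits the masked gradient and the alignment loss.

## 4 Erasure and Protection under Centroid Exchange

### 4.1 Weight Clustering Pruning

Optimality of $Q(x)$ gives two facts. Each weight is assigned to a nearest codebook element, and each nonzero centroid is the mean of its cluster. So $Q(x)$ is the orthogonal projection of $x$ onto the layers that are constant on its clusters and vanish on its zero cluster. In particular, $\|Q(x)\|_\infty\le\|x\|_\infty$.

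**Assumption 1 (Trained Layer).** The layer $v$ takes exactly $k$ values $c_1<\dots<c_k$ in $[-1,1]$, with $c_{j_0}=0$ for some $j_0$. Consecutive values differ by at least $\Delta>0$. The value $c_j$ is taken by $N_j\ge\rho N$ weights, where $\rho>0$.

### 4.2 Erasure across a Cohesive Cut

Let $J=\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 2 (Cohesive Cut).** The matrix $W^t=W$ is fixed and doubly stochastic, with $\sigma:=\|W-J\|_2<1$. The set $B$ and its complement are nonempty, and

$$
\sum_{l\in B}W_{il}>\tfrac12\quad(i\in B),\qquad \sum_{l\notin B}W_{il}>\tfrac12\quad(i\notin B).
$$

**Assumption 3 (Sparse Disputes).** All delayed clients start from the same layer $u$, obtained from $v$ by moving some weights to an adjacent centroid. For $1\le j<k$, the number $d_j$ of weights moved between $c_j$ and $c_{j+1}$, in either direction, satisfies $\varepsilon N\le d_j\le\Lambda\varepsilon N$.

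The choice $\varepsilon=1/N$, $\Lambda=1$ corresponds to just $k-1$ disputed weights.

Let $\phi=\frac1n\sum_{i\notin B,\,l\in B}W_{il}$ be the weight of the cut. It is positive because $\sigma<1$. On vectors $f\in\mathbb R^k$ with $f_{j_0}=0$, define $(Hf)_{j_0}=0$ and

$$
(Hf)_j=\frac{d_j(f_j-f_{j+1})+d_{j-1}(f_j-f_{j-1})}{N_j}\qquad(j\ne j_0),
$$

where $d_0=d_k=0$. With $c=(c_1,\dots,c_k)$, consider

$$
f^0=c,\qquad f^{t+1}=f^t-\gamma\phi Hf^t+\eta(c-f^t). \tag{2}
$$

This is a heat equation on the codebook. Cluster sizes are the heat capacities, disputes are the conductances, and the zero centroid is a sink.

**Theorem 1 (Erasure).** *Under Assumptions 1–3 there are $\varepsilon_0,C>0$, depending only on $k,\rho,\Delta,\Lambda,W,B,\gamma$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(i) Let $\eta=0$ and $T=\lfloor\rho\log(1/\varepsilon)/(10\Lambda\gamma\phi\varepsilon)\rfloor$. Up to round $T$, every client sends its initial indices, and its centroids are within $C\varepsilon$ of $f^t$. For all $t\ge T$,*

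$$
\max_i\|x_i^t\|_\infty\le C\varepsilon^{\rho/(10k\Lambda)}.
$$

*(ii) Let $\varepsilon^{5/4}\le\eta\le\varepsilon$. Then every client sends its initial indices forever, its centroids stay within $C\varepsilon$ of $f^t$, and*

$$
\limsup_{t\to\infty}\max_i\|x_i^t\|_\infty\le C\eta/\varepsilon.
$$

Fewer disputes make the erasure slower, but they do not prevent it. Its time scale is $1/(\gamma\phi\varepsilon)$ rounds.

### 4.3 Protection by Expansion or Random Peers

**Assumption 4 (Small-Set Expansion).** The matrices $W^t$ are deterministic and doubly stochastic. There are $\alpha>0$ and $\lambda<1/2$ such that each principal submatrix of each $W^t$ on at most $\alpha n$ clients has spectral norm at most $\lambda$.

**Assumption 5 (Random Peers).** In each round, each client independently draws a fresh uniformly random set of $m$ other clients and gives each of them weight $1/m$.

**Theorem 2 (Protection).** *Suppose Assumption 1 holds and the delayed clients start from arbitrary layers with $\|x_i^0-v\|_\infty\le R$. Suppose also that Assumption 4 holds, or that Assumption 5 holds with $m\ge3$. Then for all $\gamma\in(0,1]$, $\eta\in[0,1]$ and $t\ge0$,*

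$$
\mathbb E\,\frac1n\sum_i\|x_i^t-v\|_\infty\le C\,\frac bn .
$$

*Moreover, with probability at least $1-Cb/n-Cbe^{-q\gamma t}$, every message from round $t$ onward carries exactly the indices of $v$. The constants $C,q>0$ depend only on $\rho,\Delta,R$ and, under Assumption 4, on $\alpha,\lambda$.*

Under Assumption 4 the process is deterministic. So if $b/n$ is below a constant, all clients send the correct indices after $O(\gamma^{-1}\log(2b))$ rounds, whatever the values of $n$ and $N$.

The order $b/n$ cannot be improved. If $\eta=0$ and the delayed clients start from $2v$, compression is lossless and the expected network average stays at $(1+b/n)v$.

### 4.4 Consequences for Convergence Analysis

**Corollary 1 (Spectral Threshold).** *Suppose Assumption 1 holds and $W$ is fixed and doubly stochastic, with $\sigma=\|W-J\|_2$.*

*(i) If $\sigma<1/2$, the conclusions of Theorem 2 hold with constants depending only on $\rho,\Delta,R,\sigma$.*

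*(ii) For every $\sigma\in[1/2,1)$ and $n\ge2$, there is a symmetric $W$ with this $\sigma$ for which, when $\eta=0$, one delayed client disputing $k-1$ indices drives every weight of every client to $O(N^{-\rho/(10k)})$ as $N\to\infty$.*

*Proof.* A principal submatrix on a set $S$ has norm at most $\sigma+|S|/n$, which gives (i). For (ii), take $W=\sigma I+(1-\sigma)J$. All its diagonal entries exceed $1/2$, so Theorem 1 applies with $B=\{1\}$, $\varepsilon=1/N$ and $\Lambda=1$. ∎

**Proposition 1 (Two Peers).** *Let $k=2$, $\gamma=1$, $\eta=0$ and $n\ge3$, and suppose Assumption 5 holds with $m=2$. Let $v=\mathbf 1_A$ with $|A|=N/2$. Let a single delayed client start from $2\cdot\mathbf 1_{A\cup\{a\}}$, where $a\notin A$. There is $T=T(n)$ such that, for all large even $N$, with probability at least $1/3$,*

$$
\|x_i^t-v\|_\infty\ge1\qquad\text{for all $i$ and all $t>T$.}
$$

**Corollary 2 (Small Learning Rates).** *Suppose Assumptions 1 and 2 hold, and fix $\gamma$. For all sufficiently small $\eta>0$ and all $N\ge1/\eta$, there is a delayed model differing from $v$ on at most $k\eta^{4/5}N$ weights such that*

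$$
\limsup_{t\to\infty}\max_i\|x_i^t\|_\infty=O(\eta^{1/5}),
$$

*with a constant independent of $N$.*

*Proof.* Move $d=\lfloor\eta^{4/5}N\rfloor$ weights from $c_j$ to $c_{j+1}$ for each $j<k$. Apply Theorem 1(ii) with $\varepsilon=d/N\in[\eta^{4/5}/2,\eta^{4/5}]$. ∎

In this example, the gradient norm at the network average is eventually at least $\|v\|-O(\eta^{1/5})$, and $\|v\|\ge\Delta\sqrt\rho$. Bai et al. state a bound of the form $O(1/(\eta T))+O(\eta)$ on the average squared gradient, assuming $\sigma<1$. For rule (1) with fixed $\gamma$, the condition $\sigma<1$ cannot give such a bound with constants independent of $N$. We make no claim about their full algorithm, whose further parameter conditions are in an appendix we have not seen.

## 5 Examples

**Two clients.** Take $k=2$, $\gamma=1$, $\eta=0$ and $W=(I+J)/2$. Let $v=\mathbf 1_A$ and $u=\mathbf 1_{A'}$, where $|A|=|A'|=s$ and $|A\cap A'|=s-1$. The first client forms $\frac34v+\frac14u$. Its nonzero cluster maximizes $(\text{sum})^2/\text{size}$. The set $A$ scores $(s-\frac14)^2/s>s-\frac12$, while smaller sets score at most $s-1$ and larger sets at most $s^2/(s+1)\le s-\frac12$. By symmetry and scaling, the messages in round $t$ are exactly

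$$
\Big(1-\frac1{4s}\Big)^t v\qquad\text{and}\qquad\Big(1-\frac1{4s}\Big)^t u .
$$

Both tend to zero.

**Standard topologies.** Assumption 2 holds in each of the following cases.

| Topology | Delayed set $B$ |
|---|---|
| Any $W$ with $\sigma<1$ and all $W_{ii}>1/2$ | One client |
| Ring with $n\ge4$, weight $1/3$ on self and neighbors | Two adjacent clients |
| Two-dimensional torus with sides at least $4$, weight $1/5$ on self and neighbors | A $2\times2$ block |
| Connected non-bipartite cubic graph of girth at least $5$, weight $1/3$ on each neighbor | A shortest cycle |

In the last case, an outside vertex with two neighbors on the cycle would create a shorter cycle.

On the other side, a connected non-bipartite Ramanujan graph of degree $d\ge15$, with weight $1/d$ on each neighbor, has $\sigma\le2\sqrt{d-1}/d<1/2$. It is protected by Corollary 1.

## 6 Conclusion

When centroids are refitted, an unsettled disagreement about a few indices can cost the network a whole layer. For rule (1), a spectral gap alone does not exclude this, but $\sigma<1/2$ or three random peers per round does when few clients are delayed. This supports random peer selection of the kind used in DFedCAD over a fixed sparse topology. Our erasure theorem treats delayed models close to the network's own. Whether independently initialized clients typically cause erasure remains open.

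## Appendix A: Stability of Clustering

**Lemma 1 (Locating Centroids).** *Let $z\in\mathcal K$ take exactly $k$ values, each on at least $\rho N$ weights. For any $x$, put $r=2\|x-z\|/\sqrt\rho$. Then $\|Q(x)-z\|\le2\|x-z\|$, and each value of $z$ is within $r$ of the codebook of $Q(x)$.*

*If $r$ is less than half the smallest gap between values of $z$, this codebook has exactly $k$ elements. Its $j$-th element is then within $r$ of the $j$-th value of $z$, and zero has the same rank in both.*

*Proof.* Optimality gives $\|x-Q(x)\|\le\|x-z\|$, and the first bound follows by the triangle inequality. A value of $z$ at distance $s$ from the codebook contributes at least $\rho s^2$ to $\|Q(x)-z\|^2$, so $s\le r$.

In the last case, the $k$ intervals of radius $r$ around the values of $z$ are disjoint. Each contains one of the at most $k$ codebook elements, and zero belongs to both lists. ∎

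**Lemma 2 (Distortion in One Round).** *Suppose Assumption 1 holds and $\zeta\in(0,1]$. Put $\delta=\Delta/3$ and*

$$
\|w\|_\diamond=\|w\|_\infty+\frac{2}{\zeta\sqrt\rho}\|w\|,\qquad
h(s)=\begin{cases}s,&s\le\delta,\\(2+\zeta)s,&s>\delta.\end{cases}
$$

*Then $\|Q(x)-v\|_\diamond\le h(\|x-v\|_\diamond)$ for every $x$. If $\|x-v\|_\diamond\le\delta$, then $Q(x)$ has the indices of $v$.*

*Proof.* Let $r=2\|x-v\|/\sqrt\rho$. By Lemma 1, each $x_a$ is within $\|x-v\|_\infty+r$ of a codebook element. Nearest assignment then gives

$$
\|Q(x)-v\|_\infty\le2\|x-v\|_\infty+r.
$$

Together with $\|Q(x)-v\|\le2\|x-v\|$, this yields the factor $2+\zeta$.

If $\|x-v\|_\diamond\le\delta$, then $\|x-v\|_\infty+r\le\Delta/3$. By Lemma 1, a weight with $v_a=c_j$ is within $\Delta/3$ of the $j$-th centroid and at least $2\Delta/3$ from the others. So $Q(x)$ has the indices of $v$, and $Q(x)=Px$, where $P$ is the projection for the clusters of $v$. This projection fixes $v$ and increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$. ∎

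## Appendix B: Proof of Theorem 1

Throughout, $\varepsilon$ is sufficiently small. Implied constants depend only on the parameters listed in the theorem, and not on $N$, $\varepsilon$, $\eta$ or $t$. In case (ii), set $T=\infty$.

We first analyze (2). We then show that the system with frozen indices tracks (2), and finally that WCP does keep the indices frozen.

**Step 1: The heat equation.** On $\{f:f_{j_0}=0\}$ use the inner product $\langle f,f'\rangle_*=\sum_j(N_j/N)f_jf'_j$. Its norm satisfies $\sqrt\rho\,\|f\|_\infty\le\|f\|_*\le\|f\|_\infty$. The operator $H$ is self-adjoint, with

$$
\langle Hf,f\rangle_*=\sum_{j<k}\frac{d_j}{N}(f_{j+1}-f_j)^2 .
$$

Since $f_{j_0}=0$, Cauchy–Schwarz gives $\|f\|_\infty^2\le k\sum_j(f_{j+1}-f_j)^2$. The spectrum of $H$ therefore lies in $[\varepsilon/k,\,4\Lambda\varepsilon/\rho]$. Hence $M=I-\gamma\phi H-\eta I$ has norm at most $1-\gamma\phi\varepsilon/k$. As $f^{t+1}=Mf^t+\eta c$,

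$$
\|f^t\|_*\le e^{-\gamma\phi\varepsilon t/k}+\frac{k\eta}{\gamma\phi\varepsilon}. \tag{3}
$$

Let $g_j^t=f^t_{j+1}-f^t_j$ and $\nu=2\gamma\phi\Lambda\varepsilon/\rho$. While all gaps are positive, both $-(Hf^t)_j$ and $(Hf^t)_{j+1}$ are at most $(\Lambda\varepsilon/\rho)g_j^t$. Thus

$$
g_j^{t+1}\ge(1-\nu-\eta)g_j^t+\eta\Delta,
$$

and the gaps stay positive by induction.

In case (i), $\nu T\le\frac15\log(1/\varepsilon)$. So $g_j^t\ge\Delta e^{-5\nu t/4}\ge\Delta\varepsilon^{1/4}$ for $t\le T$. In case (ii), induction gives $g_j^t\ge\eta\Delta/(\nu+\eta)$. In both cases there is a constant $C_0>0$ with

$$
\min_j g_j^t\ge C_0\,\varepsilon^{1/4}\qquad(t\le T). \tag{4}
$$

**Step 2: The frozen system.** Let $P_i$ be the projection for the clusters of client $i$'s initial layer. In this step, run (1) with $Q(x_l^t)$ replaced by $P_lx_l^t$. All entries remain in $[-1,1]$.

Write $j_v(a)$ and $j_u(a)$ for the indices of weight $a$ in $v$ and $u$, and call $a$ *disputed* if they differ. At client $i$, all undisputed weights of index $j$ share one value $w_{ij}^t$. Let $y_{ij}^t$ be the value of $P_ix_i^t$ on its $j$-th cluster. Both quantities vanish for $j=j_0$.

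Each cluster has $N_j+O(\varepsilon N)$ weights, of which $O(\varepsilon N)$ are disputed. Therefore $y^t_{ij}=w^t_{ij}+O(\varepsilon)$. Also,

$$
w_{ij}^{t+1}=(1-\eta)\Big[(1-\gamma)w_{ij}^t+\gamma\sum_lW_{il}\,y_{lj}^t\Big]+\eta c_j. \tag{5}
$$

Since $\eta\le\varepsilon$, the vector $w^t_{\cdot j}$ is multiplied by $(1-\gamma)I+\gamma W$ in each round, up to an error $O(\varepsilon)$. This matrix preserves means and contracts mean-zero vectors by the factor $1-\gamma(1-\sigma)$. Initially $w^0_{ij}=c_j$ for all $i$. Writing $\bar w_j^t=\frac1n\sum_iw_{ij}^t$, we obtain that

$$
w_{ij}^t,\quad y_{ij}^t,\quad \bar w_j^{t+1}\quad\text{all equal}\quad\bar w_j^t+O(\varepsilon). \tag{6}
$$

Next define $\psi^0=\mathbf 1_B$ and $\psi^{t+1}=(1-\gamma)\psi^t+\gamma W\mathbf 1_B$. For every disputed weight $a$,

$$
x_{ia}^t=(1-\psi_i^t)\,\bar w^t_{j_v(a)}+\psi_i^t\,\bar w^t_{j_u(a)}+O(\varepsilon). \tag{7}
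$$

Indeed, by (1) and (6), the error $e^t$ in (7) satisfies $e^0=0$ and $|e^{t+1}|\le(1-\gamma)|e^t|+O(\varepsilon)$.

For $j\ne j_0$, average $x_{ia}^t-w_{ij}^t$ over the $j$-th cluster of client $i$. Undisputed weights contribute nothing. Equations (6) and (7) give, up to $O(\varepsilon^2)$,

$$
y_{ij}^t-w_{ij}^t=
\begin{cases}
\dfrac{\psi_i^t}{N_j}\displaystyle\sum_{a:\,j_v(a)=j}\big(\bar w^t_{j_u(a)}-\bar w^t_j\big),&i\notin B,\\[3ex]
\dfrac{1-\psi_i^t}{N_j}\displaystyle\sum_{a:\,j_u(a)=j}\big(\bar w^t_{j_v(a)}-\bar w^t_j\big),&i\in B.
\end{cases}
$$

The two sums add up to $-N_j(H\bar w^t)_j$. Since $W$ is doubly stochastic, $\sum_i\psi_i^t=b$, and hence

$$
\frac1n\sum_{i\in B}(1-\psi_i^t)=\frac1n\sum_{i\notin B}\psi_i^t=\phi\big(1-(1-\gamma)^t\big).
$$

Average (5) over the clients and use $\eta H=O(\varepsilon^2)$. This gives

$$
\bar w^{t+1}=M\bar w^t+\eta c+O\big(\varepsilon^2+\varepsilon(1-\gamma)^t\big).
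$$

Subtract (2) and use the bound on the norm of $M$. Uniformly in $t$,

$$
\|\bar w^t-f^t\|_*\le\frac{O(\varepsilon^2)}{\gamma\phi\varepsilon/k}+\frac{O(\varepsilon)}{\gamma}=O(\varepsilon). \tag{8}
$$

**Step 3: WCP keeps the indices frozen.** Fix $t\le T$ and let $z_a=f^t_{j_v(a)}$. By (4), the layer $z\in\mathcal K$ takes exactly $k$ values. By (6) and (8), the frozen system satisfies $\|x_i^t-z\|=O(\sqrt\varepsilon)$. Since $\sqrt\varepsilon\ll\varepsilon^{1/4}$, Lemma 1 shows that the $j$-th centroid of $Q(x_i^t)$ is $f_j^t+O(\sqrt\varepsilon)$.

The vector $\psi^t$ is a convex combination of $\mathbf 1_B$ and $W\mathbf 1_B$. By Assumption 2, there is a constant $\omega\in(0,\frac12]$ such that $\psi_i^t\ge\frac12+\omega$ on $B$ and $\psi_i^t\le\frac12-\omega$ off $B$.

Consider a weight whose initial index at client $i$ is $j$. Disputes involve only adjacent indices. So by (4) and (6)–(8), this weight is closer to $f^t_j$ than to any other $f^t_{j'}$, by a margin of at least $2\omega C_0\varepsilon^{1/4}-O(\varepsilon)$. The margin dominates the $O(\sqrt\varepsilon)$ errors in the centroids.

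Hence $Q(x_i^t)$ has the initial indices and equals $P_ix_i^t$. By induction, the true and frozen systems coincide through round $T$. The claims about indices and centroids now follow from (6) and (8).

**Step 4: Decay.** For $t\le T$, equations (6)–(8) give $\|x_i^t\|_\infty\le\|f^t\|_*/\sqrt\rho+O(\varepsilon)$.

In case (i), (3) bounds this at round $T$ by $O(\varepsilon^{\rho/(10k\Lambda)})$. When $\eta=0$, rule (1) never increases $\max_i\|x_i^t\|_\infty$, so the bound persists.

In case (ii), (3) gives a limit superior of $O(\eta/\varepsilon+\varepsilon)=O(\eta/\varepsilon)$. ∎

## Appendix C: Proof of Theorem 2

Under Assumption 4, set $p=2$ and choose $\zeta\in(0,1]$ with $(2+2\zeta)\lambda<1$. Under Assumption 5, set $p=14$ and $\zeta=1/4$. Let $\kappa=2+2\zeta$ and $\theta=\zeta\delta/\kappa$, with $\delta$ and $h$ as in Lemma 2.

For $s>\delta$ we have $\kappa(s-\theta)\ge(2+\zeta)s=h(s)$. So, with $L=\kappa(\delta-\theta)^{1-p}$, every $s\ge0$ satisfies

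$$
h(s)-\theta\le\kappa(s-\theta)_+,\qquad h(s)-s\le L(s-\theta)_+^p. \tag{9}
$$

**Step 1: A scalar comparison process.** Define

$$
D_i^0=\|x_i^0-v\|_\diamond,\qquad D_i^{t+1}=(1-\gamma)D_i^t+\gamma\sum_lW_{il}^t\,h(D_l^t).
$$

Since $h$ is nondecreasing, Lemma 2 and induction give $\|x_i^t-v\|_\diamond\le D_i^t$. Put

$$
\xi_i^t=(D_i^t-\theta)_+,\qquad \mu_t=\frac1n\sum_iD_i^t,\qquad U_t=\frac1n\sum_i(\xi_i^t)^p.
$$

Both $\mu_0$ and $U_0$ are $O(b/n)$.

Write $\mathbb E_t$ for expectation given the past. Under either assumption, $\mathbb E_tW^t$ is doubly stochastic. Thus (9) gives

$$
\mathbb E_t\,\mu_{t+1}\le\mu_t+\gamma LU_t,\qquad
\xi^{t+1}\le(1-\gamma)\xi^t+\gamma\kappa W^t\xi^t, \tag{10}
$$

where the second inequality is entrywise. At most $n\mu_t/\theta$ entries of $\xi^t$ are nonzero.

**Step 2: Large deviations die out.** We find constants $\mu_*>0$ and $q\in(0,1]$ such that

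$$
\mathbb E_t\,U_{t+1}\le(1-q\gamma)U_t\qquad\text{whenever }\mu_t\le\mu_*. \tag{11}
$$

*Under Assumption 4*, take $\mu_*=\alpha\theta/4$. Since $h(s)\le3s$, we have $\mu_{t+1}\le3\mu_t$. The supports of $\xi^t$ and $\xi^{t+1}$ therefore lie in a common set of at most $4n\mu_t/\theta\le\alpha n$ clients. Restricting (10) to this set gives

$$
\sqrt{U_{t+1}}\le(1-\gamma+\gamma\kappa\lambda)\sqrt{U_t}.
$$

So (11) holds with $q=1-\kappa\lambda$.

*Under Assumption 5*, choose a uniformly random client and list its peers $l_1,\dots,l_m$ in random order. By symmetry, this is a uniformly random tuple of distinct clients. Write $X_r=\xi^t_{l_r}$.

The mean of $m\ge3$ numbers is the average of the means of their triples. Hence (10) and convexity give

$$
\mathbb E_t\,U_{t+1}\le(1-\gamma)U_t+\gamma(\kappa/3)^p\,\mathbb E_t(X_1+X_2+X_3)^p .
$$

Separating the case in which at most one term is positive, we have

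$$
(X_1+X_2+X_3)^p\le\sum_{r\le3}X_r^p\Big(1+3^{p-1}\sum_{r'\le3,\ r'\ne r}\mathbf 1\{X_{r'}>0\}\Big).
$$

Given $l_r$, the probability that $X_{r'}>0$ is at most $n\mu_t/(\theta(n-1))\le2\mu_t/\theta$. With $\mu_*=3^{1-p}\theta/4$, the expectation of the right side is at most $6U_t$. Finally,

$$
6(\kappa/3)^p=6(5/6)^{14}<\tfrac12.
$$

So (11) holds with $q=1/2$.

**Step 3: Conclusion.** Let $\tau$ be the first round with $\mu_t>\mu_*$. By (10) and (11), the process $Z_t=\mu_t+(L/q)U_t$, stopped at $\tau$, is a nonnegative supermartingale. Therefore

$$
\Pr(\tau<\infty)\le Z_0/\mu_*=O(b/n),\qquad \mathbb E[\mu_t\mathbf 1\{\tau>t\}]\le Z_0=O(b/n).
$$

Rule (1) keeps $\|x_i^t\|_\infty\le1+R$, so always $\|x_i^t-v\|_\infty\le2+R$. Splitting according to whether $\tau>t$ proves the first claim.

Iterating (11) gives $\mathbb E[U_t\mathbf 1\{\tau>t\}]\le e^{-q\gamma t}U_0$. By Markov's inequality,

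$$
\Pr\big(\tau>t,\ \max_iD_i^t>\delta\big)\le\frac{nU_0\,e^{-q\gamma t}}{(\delta-\theta)^p}=O(be^{-q\gamma t}).
$$

Once $\max_iD_i^t\le\delta$, this remains true in all later rounds, because $h$ is the identity on $[0,\delta]$. By Lemma 2, all messages then carry the indices of $v$. ∎

## Appendix D: Proof of Proposition 1

In round $0$, call only the delayed client *reached*. In round $t+1$, call a client reached if one of its two peers was reached in round $t$. Let $Y_t$ be the number of reached clients, and put $y=1-Y_t/n$.

Given the past, clients are reached independently. Their average probability of not being reached is

$$
\frac{(n-Y_t)(n-Y_t-1)}{n(n-1)}\le y^2.
$$

On $[0,1]$ we have $1+y^2\le2^y$, since $2^y-1-y^2$ is concave and vanishes at both ends. The arithmetic–geometric mean inequality therefore gives

$$
\mathbb E_t\,2^{-Y_{t+1}}\le\Big(\frac{1+y^2}{2}\Big)^n\le2^{-Y_t}.
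$$

So $Y_t$ ever hits $0$ with probability at most $1/2$. The states $0$ and $n$ are absorbing, and $n$ can be attained in two steps from any positive state. Hence there is $T=T(n)$ with $\Pr(Y_T=n)\ge1/3$.

Fix the peer choices up to round $T$; there are finitely many possibilities. Let $N\to\infty$. We claim that in rounds $t\le T$, unreached clients send $v$, while each reached client sends $(\ell+o(1))\mathbf 1_{A\cup\{a\}}$ for some $\ell\ge1+2^{-t}$ independent of $N$.

This holds at $t=0$. The induction step is immediate when both peers are reached or both are unreached. Otherwise the average equals $(\ell+1)/2+o(1)$ on $A$ and $\ell/2+o(1)$ at $a$, and it vanishes elsewhere. By Lemma 1, its nonzero centroid is $(\ell+1)/2+o(1)$. Since $\ell>1$, we have $\ell/2>(\ell+1)/4$, so weight $a$ joins the nonzero cluster. This proves the claim.

If $Y_T=n$ and $N$ is large, all messages in round $T$ are multiples of $\mathbf 1_{A\cup\{a\}}$ with coefficient at least $1$. Averaging and WCP both preserve this property. Thus $x_{ia}^t\ge1$ for all $i$ and all $t>T$, whereas $v_a=0$. ∎

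## References

- Bai, J.; Dong, H.; and Qin, A. K. 2025. On the Fast Adaptation of Delayed Clients in Decentralized Federated Learning: A Centroid-Aligned Distillation Approach. arXiv:2508.02993.
- Carli, R.; Fagnani, F.; Frasca, P.; and Zampieri, S. 2010. Gossip Consensus Algorithms via Quantized Communication. *Automatica* 46. arXiv:0907.0748.
- Ceragioli, F.; and Frasca, P. 2016. Consensus and Disagreement: The Role of Quantized Behaviours in Opinion Dynamics. arXiv:1607.01482.
- Chang, J. T. 1999. Recent Common Ancestors of All Present-Day Individuals. *Advances in Applied Probability* 31.
- Chen, L.; Liu, W.; Chen, Y.; and Wang, W. 2023. Communication-Efficient Design for Quantized Decentralized Federated Learning. arXiv:2303.08423.
- Han, S.; Mao, H.; and Dally, W. J. 2016. Deep Compression. *ICLR*.
- Koloskova, A.; Stich, S. U.; and Jaggi, M. 2019. Decentralized Stochastic Optimization and Gossip Algorithms with Compressed Communication. arXiv:1902.00340.
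- Lu, Y.; and De Sa, C. 2020. Moniqua: Modulo Quantized Communication in Decentralized SGD. arXiv:2002.11787.
- Morris, S. 2000. Contagion. *Review of Economic Studies* 67.
- Mossel, E.; Neeman, J.; and Tamuz, O. 2012. Majority Dynamics and Aggregation of Information in Social Networks. arXiv:1207.0893.
- Tang, H.; Gan, S.; Zhang, C.; Zhang, T.; and Liu, J. 2018. Communication Compression for Decentralized Training. arXiv:1803.06443.
- Zehmakan, A. N. 2020. Majority Opinion Diffusion in Social Networks: An Adversarial Approach. arXiv:2012.03143.
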